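# A Sharper Analysis of Geometric Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract** For many geometric problems, the quality of local search with radius $\lambda$ is governed by an extremal question: how large can $|B|/|R|$ be in a bipartite graph on $(B,R)$ in which every set of at most $\lambda$ vertices of $B$ satisfies Hall's condition? In a subgraph-closed class with separators of size $O(n^{1-s})$, where $0<s<1$, the answer is at most $1+O(\lambda^{-s})$. Jartoux and Mustafa showed that this order is attained when $1/s$ is an integer.

We show that it is attained for every real $s\in(0,1)$. Moreover, a subgraph-closed class has such separators if and only if the bound holds once all vertices are doubled.

We then turn to the constants. For subgraphs of the cell–point incidence graph of $\mathbb Z^d$, $d\ge2$, the extremal ratio is $1+(d+o(1))\lambda^{-1/d}$. For planar graphs it lies between $1+(2-o(1))\lambda^{-1/2}$ and $1+(2\sqrt2+o(1))\lambda^{-1/2}$. Hence the least radius that guarantees a $(1+\varepsilon)$-approximation for hitting set, set cover or independent set with disks lies between $(4-o(1))\varepsilon^{-2}$ and $(8+o(1))\varepsilon^{-2}$. The lower bound is 128 times the previous one and holds for congruent disks.

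**Keywords** local search · separators · planar graphs · Hall's condition

## 1 Introduction

Local search gives polynomial-time approximation schemes for a range of geometric packing and covering problems. Three examples will serve throughout.

**Hitting set** [17]: given points and disks in the plane, select as few points as possible so that every disk contains a selected point.

**Independent set** [9]: given disks in the plane, select as many as possible so that no two intersect.

**Set cover** [4]: given points and disks in the plane, select as few disks as possible so that every point lies in a selected disk.

### 1.1 Local search

A feasible solution is **$\lambda$-locally optimal** if it cannot be improved by discarding at most $\lambda$ of its elements and inserting others. The integer $\lambda\ge1$ is the **radius** of the search.

Such a solution is compared with an optimal one through a bipartite **exchange graph** on their symmetric difference. The elements of the larger solution form the **blue** side $B$, and the others form the **red** side $R$. Local optimality makes this graph **$\lambda$-expanding**:
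$$|N(S)|\ge |S|\quad\text{for all } S\subseteq B \text{ with } |S|\le\lambda .$$

For a class of graphs $\mathcal G$, let $\rho_{\mathcal G}(\lambda)$ be the supremum of $|B|/|R|$ over its nonempty $\lambda$-expanding bipartite members. The ratio of such a graph never exceeds that of its best component, so upper bounds need only be proved for connected graphs. The three problems above have planar exchange graphs [17,9,4]. Their approximation ratio is therefore at most $\rho_{\rm pl}(\lambda)$, the value for the class of planar graphs.

A **separator** of an $n$-vertex graph is a set of vertices whose deletion leaves no component with more than $2n/3$ vertices. A class has the **separator property** with parameter $s$ if its members have separators of size $O(n^{1-s})$. It is **monotone** if it contains all subgraphs of its members.

**Theorem A** ([17,9,2])**.** *If $\mathcal G$ is monotone and has the separator property with parameter $s\in(0,1)$, then $\rho_{\mathcal G}(\lambda)\le1+O(\lambda^{-s})$ as $\lambda\to\infty$.*

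### 1.2 What is known about tightness

The closest earlier result is due to Jartoux and Mustafa. The constant below is the one given by their choice of parameters.

**Theorem B** ([13])**.** *For each positive integer $d$, some monotone class $\mathcal G$ with the separator property for $s=1/d$ has $\rho_{\mathcal G}(\lambda)\ge 1+(2^{1/d-3}-o(1))\lambda^{-1/d}$. For $d=2$ the class consists of planar graphs.*

This concerns particular grid-like graphs, and it says nothing about other exponents. It also leaves the constants far apart. In the plane it rules out radii below about $\varepsilon^{-2}/32$. Upper bounds come from recursive separation and are usually stated without constants. An explicit, unoptimised one is the radius $144^2h^3\varepsilon^{-2}$ of Cabello and Gajser [8] for independent set in $K_h$-minor-free graphs. These constants matter, because exhaustive search places the radius in the exponent of the running time. For small radii, it is known that $\rho_{\rm pl}(3)=8$ [7] and $\rho_{\rm pl}(4)=4$ [1].

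There is related work in coding theory, since a linear code of distance greater than $\lambda$ has a $\lambda$-expanding Tanner graph. Bravyi, Poulin and Terhal [6] proved an analogue of Theorem A for codes that are local in $\mathbb R^d$. Baspin [3] matched it up to constants, and gave a partial converse for general bounded-degree graphs with a polynomial loss in the expansion.

## 2 Our results

### 2.1 Tightness for every exponent

The **double** of a graph $H$ is the strong product $H\boxtimes K_2$: each vertex becomes two adjacent copies, and each edge becomes four edges. Let $z_\lambda(H)$ be the least number of vertices whose deletion from $H$ leaves no component with more than $\lambda$ vertices. Our first result turns any graph that is hard to break up into a bad example for local search.

**Theorem 1.** *For every graph $H$ on $n\ge1$ vertices and every integer $\lambda\geq1$, the double of $H$ has a $\lambda$-expanding bipartite subgraph with $|B|=n$ and $|R|=n-z_\lambda(H)$.*

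It yields a converse to Theorem A, and it removes the restriction on $s$ from Theorem B.

**Corollary 1.** *Let $\mathcal G$ be a monotone class, let $\mathcal G'$ consist of all subgraphs of doubles of its members, and let $s\in(0,1)$. Then $\mathcal G$ has the separator property with parameter $s$ if and only if $\rho_{\mathcal G'}(\lambda)\le1+O(\lambda^{-s})$.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every real $s\in(0,1]$ and every integer $\lambda\ge1$ there are bipartite graphs on vertex sets $(B_n,R_n)$, $n\ge1$, such that*

- *each graph is $\lambda$-expanding and has maximum degree at most 4,*
- *each of their $N$-vertex subgraphs has a separator of size at most $CN^{1-s}$,*
- *$|R_n|=n+o(n)$ as $n\to\infty$, and $|B_n|\ge(1+c\lambda^{-s})|R_n|$.*

### 2.2 The constants

Let $\Lambda_d$ be the graph that joins the centre of each unit cell of $\mathbb Z^d$ to the $2^d$ corners of that cell, and let $\mathcal L_d$ be the class of its finite subgraphs. These are subgraphs of ball graphs of bounded ply, so $\mathcal L_d$ has the separator property with $s=1/d$ [16].

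The construction of [13] adds blue vertices to this lattice. We delete red vertices instead, and obtain the optimal constant for $\mathcal L_d$.

**Theorem 3.** *For every fixed $d\ge2$ we have $\rho_{\mathcal L_d}(\lambda)=1+(d+o(1))\lambda^{-1/d}$. The lower bound is achieved by arbitrarily large induced subgraphs of $\Lambda_d$.*

Our main result shows that no planar graph beats the constant of $\Lambda_2$ by more than a factor $\sqrt2$.

**Theorem 4.** *As $\lambda\to\infty$,*
$$1+\frac{2}{\sqrt\lambda}-O(\lambda^{-3/4})\ \le\ \rho_{\rm pl}(\lambda)\ \le\ 1+\frac{2\sqrt2}{\sqrt\lambda}+O(\lambda^{-3/5}).$$

The leading term of the upper bound comes from repeated use of Euler's formula. Separators affect only the error term.

### 2.3 Algorithmic consequences

**Corollary 2.** *For hitting set, set cover and independent set with disks, the least radius at which every locally optimal solution is within a factor $1+\varepsilon$ of the optimum lies between $(4-o(1))\varepsilon^{-2}$ and $(8+o(1))\varepsilon^{-2}$ as $\varepsilon\to0$. The lower bound holds for congruent disks. The upper bound holds for every problem with planar exchange graphs.*

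**Corollary 3.** *Every $\lambda$-expanding planar bipartite graph has a matching with at least $(1-(2\sqrt2+o(1))\lambda^{-1/2})|B|$ edges, as $\lambda\to\infty$. This fails if $2\sqrt2$ is replaced by a constant smaller than 2.*

## 3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $Z\subseteq V(H)$ be a set of size $z_\lambda(H)$ such that every component of $H-Z$ has at most $\lambda$ vertices. Take a blue copy of every vertex of $H$ and a red copy of every vertex outside $Z$. Join a blue and a red vertex when their originals are equal or adjacent. This is a subgraph of the double with the required numbers of vertices.

Let $S\subseteq V(H)$ with $|S|\le\lambda$, and put $\partial S=N_H(S)\setminus S$. Delete $(Z\setminus S)\cup\partial S$ from $H$. A remaining component that meets $S$ is contained in $S$. Any other component avoids $Z$. Thus all components have at most $\lambda$ vertices, and the minimality of $Z$ gives
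$$|Z|\le |Z\setminus(S\cup\partial S)|+|\partial S| .$$
Equivalently, $|Z\cap(S\cup\partial S)|\le|\partial S|$. The blue copy of $S$ therefore has $|(S\cup\partial S)\setminus Z|\ge|S|$ red neighbours. □

**Lemma 1.** *Let $s\in(0,1]$. If every $N$-vertex subgraph of $H$ has a separator of size at most $\kappa N^{1-s}$, then the same holds for the double of $H$ with $12\kappa$ in place of $\kappa$.*

*Proof.* An $N$-vertex subgraph of the double projects to a subgraph of $H$ with at most $N$ vertices. In the projection, delete a separator from each component with more than $N/3$ vertices, and do this three times in all. Each round treats at most two components. Since $(2/3)^3<1/3$, no such component survives. Deleting both copies of each deleted vertex gives the required separator. □

*Proof of Corollary 1.* One direction follows from Lemma 1 and Theorem A. For the other, let $H\in\mathcal G$ have $n$ vertices, with $n$ large, and put $\lambda=\lfloor2n/3\rfloor$. Then $z_\lambda(H)$ is the size of a smallest separator of $H$. Theorem 1 gives $z_\lambda(H)/n\le\rho_{\mathcal G'}(\lambda)-1=O(n^{-s})$. □

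For Theorem 2 we use subdivided expanders, a standard source of graphs with prescribed separator size (see [10] for background on such classes). There is a constant $\alpha>0$ such that, for every even $t\ge4$, some cubic graph $K$ on $t$ vertices has at least $\alpha|U|$ edges leaving each set $U$ of at most $t/2$ vertices [5].

*Proof of Theorem 2.* Take $t=6\lceil\lambda^{1-s}\rceil$ and $\ell=\lceil\lambda^s\rceil$. Obtain $H$ from $K$ by inserting $\ell$ vertices into each edge. Then $|V(H)|\le\frac52t\ell\le60\lambda$.

Suppose that the components of $H-Z$ have at most $\lambda$ vertices. Delete from $K$ the at most $3|Z|$ edges whose paths in $H$ meet $Z$. A remaining component with more than $t/2$ vertices would give a connected subgraph of $H-Z$ with at least $t\ell/2>\lambda$ vertices. So there is no such component, and by expansion at least $\alpha t/2$ edges were deleted. Hence
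$$\frac{z_\lambda(H)}{|V(H)|}\ge\frac{\alpha t/6}{5t\ell/2}\ge\frac{\alpha}{30}\lambda^{-s}.$$

An $N$-vertex subgraph of $H$ contains all inserted vertices of at most $N/\ell$ edges of $K$, and $N/\ell\le60N^{1-s}$ because $N\le60\lambda$. Deleting one inserted vertex from each of these edges leaves a forest. One further vertex completes a separator. Thus Lemma 1 applies with $\kappa=61$.

The graph on $(B,R)$ built from $H$ in the proof of Theorem 1 has maximum degree at most 4, and $|B|\ge(1+\frac{\alpha}{30}\lambda^{-s})|R|$. Take $\lceil n/|R|\rceil$ disjoint copies of it. This preserves the separator bound, because only the largest component of a subgraph needs to be separated. □

## 4 Proof of Theorem 3

**Construction.** Fix an integer $L\ge2$. Colour the cell centres of $\Lambda_d$ blue and the lattice points red, and delete the red set $T=(L\mathbb Z)^d$. We name each cell by its least corner. A finite set $S$ of cells then has neighbourhood $(S+\{0,1\}^d)\setminus T$.

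**Local expansion.** Let $p_i$ be the size of the projection of $S$ along the $i$-th axis. As in [13], we use the Loomis–Whitney inequality $\prod_i p_i\ge|S|^{d-1}$ [15]. By the inequality of arithmetic and geometric means, it implies $\sum_ip_i\ge d|S|^{1-1/d}$.

**Lemma 2.** *Every finite set $S$ of cells satisfies*
$$|N(S)|\ge(1-L^{-d})|S|+\Big(1-\frac1L\Big)\sum_{i=1}^dp_i .$$

*Proof.* Let $\chi$ be the indicator function of $L\mathbb Z$. For a finite nonempty set $A\subset\mathbb Z$ and $\theta\in[0,1]$,
$$\sum_{x\in A+\{0,1\}}(1-\theta\chi(x))\ \ge\ \Big(1-\frac\theta L\Big)|A|+(1-\theta).\tag{1}$$
Indeed, a maximal run of $a$ consecutive elements of $A$ produces $a+1$ consecutive integers, of which at most $a/L+1$ are multiples of $L$. Different runs produce disjoint sets.

Put $S_0=S$ and $S_i=S_{i-1}+\{0,e_i\}$, where $e_i$ is the $i$-th unit vector, and define
$$w_i=\sum_{x\in S_i}\Big(1-L^{i-d}\prod_{j\le i}\chi(x_j)\Big).$$
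Then $w_0=(1-L^{-d})|S|$ and $w_d=|N(S)|$. On a line parallel to $e_i$, the number $\theta=L^{i-d}\prod_{j<i}\chi(x_j)$ is constant. By (1), $w_i-w_{i-1}$ is at least the sum of $1-\theta$ over all such lines that meet $S_{i-1}$. It remains to show that this sum is at least $(1-1/L)p_i$.

For $i<d$ there are at least $p_i$ lines, and each has $\theta\le1/L$.

For $i=d$ we have $1-\theta\ge1-\chi(x_1)$, and the lines include those over $Q+\{0,e_1\}$, where $Q$ is the projection of $S$ along $e_d$. Apply (1) with parameter 1 to each row of $Q$ parallel to $e_1$. This gives at least $(1-1/L)|Q|=(1-1/L)p_d$. □

By Lemma 2, the graph is $\lambda$-expanding whenever
$$\lambda^{1/d}\le d(L-1)L^{d-1}.\tag{2}$$

**Setting parameters.** The value $L=\lceil(\lambda^{1/d}/d)^{1/d}\rceil+1$ satisfies (2). The vertices in $[0,tL]^d$ induce a $\lambda$-expanding graph, since every blue vertex there keeps all its neighbours. Its ratio is
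$$\frac{|B|}{|R|}=\frac{(tL)^d}{(tL+1)^d-(t+1)^d},$$
which tends to $1/(1-L^{-d})>1+L^{-d}$ as $t\to\infty$. Finally $L^{-d}=(d-o(1))\lambda^{-1/d}$.

For $d=2$ the graph is planar and $L^{-2}=2\lambda^{-1/2}-O(\lambda^{-3/4})$. This also proves the lower bound of Theorem 4.

**Upper bound.** Consider a connected $\lambda$-expanding member of $\mathcal L_d$. Translation by $(\frac12,\dots,\frac12)$ exchanges the two sides of $\Lambda_d$, so we may assume that $B$ consists of cell centres.

Put $q=\lfloor\lambda^{1/d}\rfloor$. By expansion, every closed lattice cube of side $q$ contains at least as many vertices of $R$ as of $B$. Summing over all these cubes gives $q^d|B|\le(q+1)^d|R|$. Since $(1+1/q)^d=1+(d+o(1))\lambda^{-1/d}$, Theorem 3 follows. □

## 5 Proof of Theorem 4

Only the upper bound remains, and its proof has two parts. We first show that a surplus of blue vertices forces a violation of Hall's condition that can be built up through sets of small cost. These sets might be large. We then give up part of the surplus to make large sets costly.

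### 5.1 Assembling a violation of Hall's condition

A **web** is a connected bipartite multigraph embedded in the sphere, with at least one edge, in which every blue vertex has degree at most 3. Degrees count parallel edges. Its **surplus** is $m=|B|-|R|$, and $\tau$ denotes its number of blue vertices of degree 3. For $X\subseteq R$ put
$$B[X]=\{b\in B: N(b)\subseteq X\},\qquad g(X)=|X|-|B[X]| .$$
We call $g(X)$ the **cost** of $X$. A set of negative cost exhibits a violation of Hall's condition.

Two red vertices are **cofacial** if they lie on a common face. Any two neighbours of a blue vertex are cofacial, because its degree is at most 3. A nonempty red set is **linked** if the cofacial pairs within it form a connected graph.

For an integer $k\ge1$, the **$k$-assembled** sets form the smallest family of red sets such that

- every singleton is $k$-assembled;
- if $X$ and $Y$ are $k$-assembled, $X\cup Y$ is linked and $g(X\cup Y)\le k$, then $X\cup Y$ is $k$-assembled.

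Every such set is linked and has cost at most $k$. The notion is modelled on the branch-decompositions of Robertson and Seymour [19].

To move assembled sets between webs we use the following maps. Let $G$ and $G'$ be webs with cost functions $g$ and $g'$, and let $j\in\{0,1\}$ with $k>j$. A **transfer with loss $j$** assigns to each red vertex $x$ of $G'$ a $k$-assembled set $\pi(x)$ of $G$. We write $\pi(X)=\bigcup_{x\in X}\pi(x)$ and require that, for every linked set $X$ of $G'$,
$$\pi(X)\text{ is linked}\quad\text{and}\quad g(\pi(X))\le\max\{g'(X)+j,\,-1\}.\tag{3}$$
Since $\pi$ commutes with unions, induction on the definition shows that it sends $(k-j)$-assembled sets to $k$-assembled sets. Those of negative cost are sent to sets of cost at most $j-1$.

The last case of the next proof uses an operation that is not new. It is the *shift*, or *T-duality*, of plabic graphs, which originates in work of Galashin [11]; see also [18], and [12] for non-reduced graphs. We iterate it while keeping track of costs.

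**Lemma 3.** *Let $k\ge1$ be an integer. Every web $G$ with $m\ge1$ and $\tau\le2(k-1)m$ has a $k$-assembled set of negative cost.*

*Proof.* We use induction on $k$ and, for fixed $k$, on the number of edges.

**A set of cost zero is enough.** Suppose that $Z$ is $k$-assembled and $g(Z)=0$. Delete $Z\cup B[Z]$. The surpluses of the remaining components sum to $m$, and their values of $\tau$ sum to at most $2(k-1)m$. So some component $C$ has $m(C)\ge1$ and $\tau(C)\le2(k-1)m(C)$. Every remaining blue vertex still has a neighbour, so $C$ is a web. It has fewer edges than $G$, and the induction hypothesis applies to it. It now suffices to give a transfer with loss 0 from $C$ to $G$.

Put $\pi(x)=\{x\}\cup Z$ if $x$ is cofacial in $G$ with a vertex of $Z$, and $\pi(x)=\{x\}$ otherwise. Let $X$ be linked in $C$. We write $B_C[X]$ and $g_C(X)$ for the quantities computed in $C$.

If $\pi(X)=X\cup Z$, then $B[\pi(X)]$ contains the disjoint sets $B[Z]$ and $B_C[X]$. If $\pi(X)=X$, then no vertex of $B_C[X]$ has a neighbour in $Z$, since that neighbour would be cofacial with a vertex of $X$. Hence $B_C[X]\subseteq B[X]$. In both cases $g(\pi(X))\le g_C(X)$.

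Now let $x,y\in X$ lie on a face $\varphi$ of $C$. All edges of $G$ at $x$ belong to $C$. A corner of $\varphi$ at $x$ is therefore a corner of a face $\psi\subseteq\varphi$ of $G$. If the boundary walk of $\psi$ avoids $Z$, it also avoids $B[Z]$, so it lies in $C$ and $\psi=\varphi$. The same applies to $y$. Thus either $x$ and $y$ are cofacial in $G$, or each is cofacial with a vertex of the linked set $Z$. It follows that $\pi(X)$ is linked.

In particular, each $\pi(x)$ is linked and has cost at most 1, so it is $k$-assembled. This gives the transfer.

From now on it is enough to find a $k$-assembled set of cost at most 0. There are four cases.

**Case 1: some blue vertex has only one distinct neighbour $v$.** Then $g(\{v\})\le0$.

**Case 2: some blue vertex of degree 2 has distinct neighbours $u,v$.** Contract its two edges to a red vertex $w$. The values of $m$ and $\tau$ do not change. As $m\ge1$, an edge remains, so the result is a web and the induction hypothesis applies. Put $\pi(w)=\{u,v\}$, a linked set of cost at most 1, and $\pi(x)=\{x\}$ for $x\ne w$. Costs are preserved, and so are faces. Hence $\pi$ is a transfer with loss 0.

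**Case 3: all blue vertices have degree 3, and some face has length 2.** This face is bounded by two parallel edges. Delete one of them. The only red vertex of the face also lies on the face with which it merges. So costs, cofaciality and $m$ are unchanged, while $\tau$ decreases. The induction hypothesis gives the result.

**Case 4: all blue vertices have degree 3, and all faces have length at least 4.** Here $\tau=|B|>0$, so $k\ge2$. The web has $2\tau-m$ vertices and $3\tau$ edges. By Euler's formula it has $\tau+m+2$ faces.

Write $2\ell_\varphi$ for the length of a face $\varphi$. If $\ell_\varphi\ge4$, triangulate the polygon formed by the red corners of $\varphi$ with $\ell_\varphi-3$ chords, and place a new blue vertex on each chord. Call the result $\tilde G$. Its faces have length 4 or 6, and $\sum_\varphi(\ell_\varphi-2)$ of them have length 6.

Define $G'$ as follows. Its *red* vertices are the *blue* vertices of $\tilde G$. It has one blue vertex inside each face of $\tilde G$, with an edge to each blue corner of that face. Two faces of $\tilde G$ that share an edge have a common neighbour in $G'$, so $G'$ is connected and is a web. Each chord added one face and one blue vertex to $G$, and therefore
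$$m(G')=m+2,\qquad \tau(G')=\sum_\varphi(\ell_\varphi-2)=3\tau-2(\tau+m+2)=\tau-2m-4 .$$
In particular $\tau(G')\le2(k-2)m(G')$. By induction, $G'$ has a $(k-1)$-assembled set of negative cost. A transfer with loss 1 will send it to a $k$-assembled set of cost at most 0, which finishes the proof.

Put $\pi(x)=N_{\tilde G}(x)$. This set consists of at most three vertices, pairwise cofacial in $G$. If there are three, they form the neighbourhood of a blue vertex of $G$. Thus all subsets of $\pi(x)$ have cost at most $2\le k$, and $\pi(x)$ is $k$-assembled.

To check (3) we need the faces of $G'$. Join the vertex inside each face of $\tilde G$ to all corners of that face, of either colour. This triangulates the sphere, and each triangle has exactly one red vertex of $\tilde G$. Deleting these red vertices leaves $G'$. So each face of $G'$ is formed by the triangles around one red vertex of $\tilde G$. Consequently, cofacial red vertices of $G'$ have a common neighbour in $\tilde G$.

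Let $X$ be linked in $G'$, and let $J$ be the subgraph of $\tilde G$ formed by all edges incident with $X$. By the previous paragraph, $J$ is connected. Hence its red side $\pi(X)$ is linked in $G$.

Suppose that $t$ members of $X$ are blue vertices of $G$, the others lying on chords. Then $J$ has $|X|+|\pi(X)|$ vertices and $2|X|+t$ edges. If it has $f$ faces, Euler's formula gives
$$g(\pi(X))\le|\pi(X)|-t=|X|+2-f .$$
Let $B'[X]$ be the set of blue vertices of $G'$ with all neighbours in $X$. Each of them is a face of $\tilde G$ whose boundary lies in $J$, and so it is a face of $J$. If $J$ has any other face, then $f\ge|B'[X]|+1$ and $g(\pi(X))\le g'(X)+1$. Otherwise no vertex of $\tilde G$ lies inside a face of $J$. Then $\pi(X)=R$, which has cost $-m\le-1$. This proves (3). □

### 5.2 Making large sets costly

We need a partition into connected pieces, and a crude one is enough.

**Theorem C** (Lipton and Tarjan [14])**.** *For every $q\ge1$, every $N$-vertex planar graph has $O(N/\sqrt q)$ vertices whose deletion leaves components with at most $q$ vertices each.*

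**Lemma 4.** *Let $r$ be a positive integer. Every connected $N$-vertex planar graph of maximum degree at most 3 has a partition into at most $N/r+1$ connected parts, each with at most $3r$ vertices, such that $O(Nr^{-1/3})$ edges join different parts.*

*Proof.* Apply Theorem C with $q=r^{2/3}$, and treat the deleted vertices as singletons. This gives connected *pieces* of size at most $q$, with $O(Nr^{-1/3})$ edges between pieces.

Choose a rooted spanning tree that contains a spanning tree of each piece. While it has more than $3r$ vertices, cut off the subtree below a lowest vertex whose subtree has at least $r$ vertices. That subtree has at most $3r$ vertices. After at most $N/r$ cuts we obtain the parts.

An edge between different parts either joins different pieces or lies in a piece whose tree was cut. There are $O(qN/r)=O(Nr^{-1/3})$ edges of the second kind. □

Let $\lambda$ be large, and let $G$ be a connected $\lambda$-expanding plane bipartite graph on $(B,R)$. Put $n=|B|$ and $\mu=|B|-|R|$. We may assume $\mu>0$, which forces $n>\lambda$. We modify $G$ in three steps.

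**Step 1: a web with marked vertices.** Place a red vertex $x_e$ on each edge $e$ of $G$, and treat the original vertices as follows.

- Delete each $v\in R$. If its edges were $e_1,\dots,e_j$ in cyclic order, join $x_{e_i}$ to $x_{e_{i+1}}$ through a new blue vertex of degree 2, for each $i<j$. This creates the *path of $v$*, with $j$ red and $j-1$ blue vertices.
- Replace each $b\in B$ of degree $j\ge4$ by an alternating *path of $b$*, with $j-2$ blue and $j-3$ red vertices. Distribute the $j$ edges of $b$, without crossings, so that these blue vertices have degree 3. If $j\le3$, the path of $b$ is $b$ itself.

The result $G_1$ is a web of maximum degree at most 3 with $O(n)$ vertices. The paths partition its vertex set, so its surplus is $\mu$.

A simple planar bipartite graph has at most twice as many edges as vertices. Applying this to $G$ without its blue leaves gives
$$\tau(G_1)=\sum_{b\in B,\ \deg b\ge2}(\deg b-2)\le2|R|\le2n .$$

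For each $b\in B$, **mark** the vertex $x_e$ for one edge $e$ at $b$. Let $a(X)$ be the number of marked vertices in a set $X$. We claim that red sets of $G_1$ satisfy
$$a(X)\le\lambda\ \Longrightarrow\ g(X)\ge0.\tag{4}$$
Let $S$ be the set of $b\in B$ such that every blue vertex on the path of $b$ has all its neighbours in $X$. Then $X$ contains $x_e$ for every edge $e$ at $S$, so $|S|\le a(X)\le\lambda$. Now compute $g(X)$ path by path. The path of $v\in R$ contributes at least 0, and at least 1 if $v\in N_G(S)$. The path of $b\in B$ contributes $-1$ if $b\in S$, and at least 0 otherwise. Thus $g(X)\ge|N_G(S)|-|S|\ge0$.

**Step 2: curves around the parts.** Set
$$\eta=\sqrt{2/\lambda},\qquad r=\lceil\lambda^{3/5}\rceil,$$
and partition $G_1$ by Lemma 4. In the plane, take thin, pairwise disjoint neighbourhoods of the subgraphs induced by the parts. Filling the holes in the neighbourhood of a part $P$ gives a closed topological disk $D_P$. Its boundary meets only edges with exactly one end in $P$, and crosses each of them at most once.

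For each $P$ such that some vertex lies outside $D_P$, draw $\lceil\eta\,a(P)\rceil$ disjoint curves closely parallel to the boundary of $D_P$. Each curve crosses an edge, since $G_1$ is connected. Each part receives $O(\lambda^{1/10})$ curves, and $O(n\lambda^{-1/5})$ edges join different parts. Hence there are
$$\text{at most }\eta n+O(n\lambda^{-3/5})\text{ curves, and }O(n\lambda^{-1/10})\text{ crossings.}\tag{5}$$

For each crossing, replace the crossed edge $bv$, where $b$ is blue, by a path $b,u,\beta,v$. Here $\beta$ is a new blue vertex placed at the crossing, and $u$ is a new unmarked red vertex next to it. This changes neither $m$ nor $\tau$.

It also preserves (4), because the new cost of $X$ is at least the old cost of $X\setminus\{u\}$. Indeed, if $u\notin X$, no additional blue vertex is counted. If $u\in X$, at most one is: $\beta$ when $v\in X$, and possibly $b$ when $v\notin X$.

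Call the resulting web $G_2$, its red side $R_2$ and its cost function $g_2$.

**Step 3: fences.** Consider a curve passing through $\beta_1,\dots,\beta_j$ in this order. Place red vertices $y_0,\dots,y_j$ along it, called **posts**, with $\beta_i$ between $y_{i-1}$ and $y_i$.

Let $u_i$ and $v_i$ be the neighbours of $\beta_i$. Replace $\beta_i$ by two blue vertices, one on each side of the curve, with neighbourhoods
$$\{y_{i-1},u_i,y_i\}\quad\text{and}\quad\{y_{i-1},v_i,y_i\}.$$
On the remaining arc, place a *closing* blue vertex adjacent to $y_j$, to $y_0$ and to a new red leaf. We call this structure a **fence**. It adds $j+2$ red and $j+1$ blue vertices, and it increases $\tau$ by $2j+1$.

Building a fence on every curve gives a web $G_3$, with cost function $g_3$. By (5),
$$m(G_3)\ge\mu-\eta n-O(n\lambda^{-3/5}),\qquad\tau(G_3)\le2n+O(n\lambda^{-1/10}).\tag{6}$$

**Lemma 5.** *If $X$ is linked in $G_3$ and $a(X)\le\lambda$, then $g_3(X)\ge\eta\,(a(X)-3r)$.*

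*Proof.* Let $h$ be the number of fences with a post in $X$. We first show that $g_3(X)\ge h$.

Of the two vertices replacing $\beta_i$, the number with all neighbours in $X$ is at most
$$\mathbf 1[u_i,v_i\in X]+\mathbf 1[y_{i-1},y_i\in X].$$
The first term is exactly what $\beta_i$ subtracts from $g_2(X\cap R_2)$. If $X$ contains a post of a fence, it contains more posts of that fence than pairs $y_{i-1},y_i$. The closing vertex is counted only if its leaf is in $X$, and then the two cancel. Therefore
$$g_3(X)\ge g_2(X\cap R_2)+h\ge h,$$
where the last step uses (4) for $G_2$.

Next we bound $h$ from below. Each fence contains a cycle whose red vertices are its posts, and which separates the marked vertices just as its curve does. Vertices strictly on opposite sides of a cycle are not cofacial. So if the linked set $X$ has a marked vertex in $P$ and another outside $D_P$, then it contains a post of each of the $\lceil\eta\,a(P)\rceil$ fences of $P$.

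Call a part $P$ *exceptional* if it contains a marked vertex of $X$ and $D_P$ contains all of them. Suppose that $P$ is exceptional and that another part $Q$ contains a marked vertex of $X$. The neighbourhood of $Q$ is connected, meets $D_P$ and avoids the neighbourhood of $P$. It therefore lies in a hole of the latter, and so does $D_Q$. Then $D_Q$ misses $P$, and $Q$ is not exceptional.

Thus at most one part is exceptional, and it holds at most $3r$ marked vertices. Summing over the other parts that contain marked vertices of $X$ gives $h\ge\eta(a(X)-3r)$. □

**Setting parameters.** Let $k$ be the largest integer smaller than $\eta(\lambda/2-3r)$, so that $k=\sqrt{\lambda/2}-O(\lambda^{1/10})$.

We claim that every $k$-assembled set of $G_3$ has at most $\lambda/2$ marked vertices. This is clear for singletons. Suppose that it holds for $X$ and $Y$, and that $X\cup Y$ is linked with cost at most $k$. Then $a(X\cup Y)\le\lambda$, so Lemma 5 gives $\eta(a(X\cup Y)-3r)\le k$. By the choice of $k$, we get $a(X\cup Y)<\lambda/2$.

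The proof of Lemma 5 showed that linked sets with at most $\lambda$ marked vertices have nonnegative cost. So $G_3$ has no $k$-assembled set of negative cost. By Lemma 3, either $m(G_3)\le0$ or $\tau(G_3)>2(k-1)m(G_3)$. In both cases $m(G_3)\le\tau(G_3)/(2k-2)$, and (6) yields
$$\frac\mu n\le\eta+\frac{1+O(\lambda^{-1/10})}{k-1}+O(\lambda^{-3/5})=\frac{2\sqrt2}{\sqrt\lambda}+O(\lambda^{-3/5}).$$
Since $|B|/|R|=1/(1-\mu/n)$, Theorem 4 is proved. □

## 6 Algorithmic consequences

### 6.1 Geometric problems in the plane

*Proof of Corollary 2.* With planar exchange graphs, the approximation ratio is at most $\rho_{\rm pl}(\lambda)$. By Theorem 4 this is at most $1+\varepsilon$ for some $\lambda=(8+o(1))\varepsilon^{-2}$.

For the lower bound we follow the reductions of [13]. Take a $(\lambda+1)$-expanding induced subgraph $G$ of $\Lambda_2$ with $|B|/|R|\ge1+(2-o(1))\lambda^{-1/2}$. Both $B$ and $R$ are vertex covers, and both are independent sets.

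Discarding a set $S$ from the cover $B$ forces the insertion of $N(S)$, so $B$ is a $\lambda$-locally optimal vertex cover. An improvement of the independent set $R$ that discards $j\le\lambda$ vertices would give $j+1$ blue vertices with at most $j$ neighbours. So $R$ is a $\lambda$-locally optimal independent set.

After a rotation and a scaling, $G$ is an induced subgraph of the unit square grid. We use disks of radius $0.6$.

- Disks centred at the vertices have intersection graph $G$, so their independent sets are those of $G$.
- The subfamilies of these disks that cover all edge midpoints are the vertex covers of $G$.
- The sets of vertices that hit all disks centred at edge midpoints are also the vertex covers of $G$.

In each problem, some $\lambda$-locally optimal solution thus differs from the optimum by a factor of at least $|B|/|R|$. A guarantee of $1+\varepsilon$ requires $\lambda\ge(4-o(1))\varepsilon^{-2}$. □

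### 6.2 Matchings

*Proof of Corollary 3.* For any $S\subseteq B$, the graph induced by $S\cup N(S)$ is planar and $\lambda$-expanding. Hence $|S|-|N(S)|\le(1-1/\rho_{\rm pl}(\lambda))|B|$. The deficiency form of Hall's theorem gives a matching with at least $|B|/\rho_{\rm pl}(\lambda)$ edges, and Theorem 4 applies. On the other hand, no matching in the graphs of Section 4 has more than $|R|$ edges. □

## 7 Perspectives and open questions

We have not determined the exact planar constant. The factor 2 between our bounds on the radius enters at a single point. A union of two sets can have twice as many marked vertices as either of them, so we had to keep assembled sets below $\lambda/2$ marks rather than $\lambda$. Theorem 3 shows that any improvement of the lower bound must leave the square grid.

**Question.** Does $\sqrt\lambda\,(\rho_{\rm pl}(\lambda)-1)$ converge as $\lambda\to\infty$, and is its limit 2?
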